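# Modulus-Based Multi-Parameter Splitting Methods for $H_+$-Matrix Linear Complementarity Problems: Polylogarithmically Many Solves with Fixed Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2009, Dong and Jiang showed that the modulus method with one shift solves a symmetric positive definite linear complementarity problem at a rate governed by the square root of the condition number. In 2013, Bai and Zhang introduced multisplittings into the modulus framework, and in 2017 Zhang and Gu added further parameters in search of faster convergence. We show that, for $H_+$-matrices, logarithmically many fixed shifts make the dependence on the conditioning polylogarithmic. Let $A$ be an $H_+$-matrix, symmetric or not, with diagonal $D$ and comparison matrix $\langle A\rangle$. Let $v>0$ and $0<\delta\le1$ be given with $\langle A\rangle v\ge\delta Dv$. There are $O(\log(2/\delta))$ numbers $\theta_k$, depending only on $\delta$, such that every LCP$(q,A)$ can be solved to accuracy $\varepsilon$ with $O(\log^8(2/\delta)\log(2/(\delta\varepsilon)))$ solves with the matrices $A+\theta_kD$ and $\langle A\rangle+\theta_kD$. Accuracy is measured relative to the data in the $v$-weighted maximum norm, and arithmetic is exact. The coefficient matrices stay fixed, and diagonal weighting matrices adapt to the iterate. As a consequence, dense Toeplitz problems with a diagonally dominant stencil need only polylogarithmically many fast Fourier transforms.

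**Keywords:** modulus-based method; linear complementarity problems; multi-parameter splitting; $H_+$-matrix; fast direct solvers

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$

Discrete obstacle problems and optimal stopping problems lead to (1) with an $H_+$-matrix. See [1] for the general theory.

The attraction of modulus methods [2–4] is that their coefficient matrices never change. These can be factorized once, or inverted by fast transforms, whatever the active set turns out to be. Bai and Zhang [5] combined several splittings. Zhang and Li [6] gave each splitting its own parameters, and Zhang and Gu [7] extended this to a globally relaxed two-parameter overrelaxation method, called GMSMMTOR. Extrapolated variants appear in [8,9], and a variant for Toeplitz matrices in [10]. The question behind [6,7] is how much faster a modulus-based method can become when it has many parameters at its disposal.

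Other approaches give up the fixed matrices. Interior point methods [11,12] solve a system with a new matrix at each step, and their iteration bounds grow as a power of $n$. For graph Laplacians, Chen, Peng and Wang [13] obtain nearly linear time in the number of nonzeros by sparsifying the graph. We know of no earlier method for general $H_+$-matrices that solves only with scalar shifts and has a polylogarithmic bound.

In this paper we construct such a method (Theorem 4). Its main ingredient is Theorem 5, which reduces a system with $A$ plus a *variable* positive diagonal matrix to systems with *scalar* shifts. The number of solves is polylogarithmic in the range of that diagonal. The weighting matrices must be allowed to adapt: no choice of parameters and weights independent of $q$ gives GMSMMTOR a polylogarithmic rate (Proposition 1). For symmetric $H_+$-matrices we also give a synchronous preconditioner built from the same idea (Theorem 6).

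Several earlier ideas are used. Reducing irregular domains or variable coefficients to fast direct solvers goes back to [14,15]. Geometric sequences of shifts occur in ADI methods [16] and in the $M$-matrix solver of [17]. Our weights are related to the landscape function of [18,19]. The outer iteration uses the smoothing function of Chen and Mangasarian [20], with a maximum-norm analysis in the spirit of [21].

## 2. Notations and Lemmas

Inequalities, absolute values and scalar functions act entrywise. We write $e=(1,\dots,1)^T$ and $x_+=\max(x,0)$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. For $v>0$, put $\|x\|_v=\max_i|x_i|/v_i$.

An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. Write $A=D-B$ with $D=\operatorname{diag}(A)$. Then $A$ is an $H_+$-matrix if $D$ has positive diagonal entries and $\langle A\rangle=D-|B|$ is an $M$-matrix. In that case $\rho:=\rho(D^{-1}|B|)<1$. We assume that $v$ and $\delta$ are given with

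$$v>0,\qquad 0<\delta\le1,\qquad \langle A\rangle v\ge\delta Dv.\tag{2}$$

Every $0<\delta<1-\rho$ is possible, with $v=((1-\delta)I-D^{-1}|B|)^{-1}e$. If no pair is known, one solve provides $v=\langle A\rangle^{-1}De$ and $\delta=1/\|v\|$.

Let $V=\operatorname{diag}(v)$. Replacing $A,q,z$ by $V^{-1}D^{-1}AV$, $V^{-1}D^{-1}q$, $V^{-1}z$ gives an equivalent problem in which

$$A=I-B,\qquad C:=\langle A\rangle=I-|B|,\qquad |B|e\le(1-\delta)e.\tag{3}$$

A solve with the new $A+\theta I$ is, up to diagonal scalings, a solve with the original $A+\theta D$. The same holds for the comparison matrices. Lemmas 1 and 2, the methods and Theorem 5 are written in the normalization (3).

**Lemma 1.** *For every nonnegative diagonal matrix $\Omega$, the matrix $C+\Omega$ is an $M$-matrix and $|(A+\Omega)^{-1}|\le(C+\Omega)^{-1}$. In particular, $\|(A+\theta I)^{-1}\|\le1/(\theta+\delta)$ for $\theta\ge0$.*

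This is the standard inequality $|H^{-1}|\le\langle H\rangle^{-1}$ for $H$-matrices [22], combined with $Ce\ge\delta e$.

**Lemma 2.** *The modulus equation $(I+A)x=(I-A)|x|-2q$, that is,*

$$x-Bx_++q=0,\tag{4}$$

*has a unique solution $x_*$. The unique solution of (1) is $z_*=(x_*)_+$, and $\|z_*\|\le\|q\|/\delta$.*

**Proof.** The map $x\mapsto Bx_+-q$ is a contraction with constant $1-\delta$. A vector $z$ solves (1) exactly when $z=(Bz-q)_+$. (Equation (4) is a case of the reformulation in [4].) □

**Lemma 3.** *Let $T\in\mathbb C^{n\times n}$ and $b>0$ satisfy $|T|e\le e-b$. Then $I-T$ is nonsingular, $|(I-T)^{-1}|\le(I-|T|)^{-1}$, and $(I-|T|)^{-1}b\le e$.*

**Proof.** Since $\|T\|<1$, the first two claims follow from the Neumann series. For the third, multiply $b\le(I-|T|)e$ by $(I-|T|)^{-1}\ge0$. □

**Lemma 4.** *Let $0\le\kappa\le1$, $c\ge0$ and $\varrho\ge1$. If $t\in\mathbb C$, $|t|\le\varrho$ and $s=1-t$, then*

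$$(1-\kappa)\big(|1-s\kappa|+c\kappa|s|\big)\le1-\tfrac12(3-\varrho^2-c^2)\kappa .$$

**Proof.** We have $|1-s\kappa|^2=1-\kappa+\kappa|t|^2-\kappa(1-\kappa)|s|^2$. The inequality $\sqrt a\le(1+a)/2$ gives

$$|1-s\kappa|\le1+\tfrac12\kappa(\varrho^2-1)-\tfrac12\kappa(1-\kappa)|s|^2 .$$

With $y=(1-\kappa)|s|$, the quantity to be estimated is therefore at most

$$1-\kappa+\kappa\left[\tfrac12(\varrho^2-1)-\tfrac12y^2+cy\right].$$

Now use $cy-y^2/2\le c^2/2$. □

## 3. Modulus-Based Multi-Parameter Shift-Splitting Methods

Fix an integer $l\ge1$ and define

$$R=\max\{2,(32/\delta^2)^{1/l}\},\qquad \theta_k=(R^k-1)\delta\quad(k=0,\dots,l).\tag{5}$$

Thus $\theta_0=0$ and $1+\theta_l\ge32/\delta$. We also put

$$\eta=\tfrac1{500},\qquad \nu=\lceil R\ln((1+R)/\eta)\rceil,\qquad \Lambda=\ln(4/\delta),\qquad \Gamma=4\Lambda+2 .$$

The inner method defines an approximate inverse $Z_{p,r}(A,\Omega)$ of

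$$H=A+\theta_pI+\Omega .$$

Here $0\le p<r\le l$, and $\Omega$ is diagonal with diagonal entries in $(0,\theta_r]$. The same definition applies with $C$ in place of $A$.

**Method 1** (inner iteration). *To compute $Z_{p,r}(A,\Omega)b$, start from $y=0$, perform the following steps of the form $y\leftarrow y+Y(b-Hy)$, and return $y$.*

*(a) If $r=p+1$, take $\nu$ steps with $Y=(A+\theta_{p+1}I)^{-1}$ and then one step with $Y=(A+\theta_pI)^{-1}$.*

*(b) If $r\ge p+2$, let $j=\lfloor(p+r)/2\rfloor$ and $\tau=\theta_j-\theta_p$. Define the weighting matrix*

$$E=\operatorname{diag}(\kappa),\qquad \kappa=(1+\eta)^{-1}Z_{j,r}(C,\Omega)\,\Omega e,\tag{6}$$

*and take $64$ steps with*

$$Y=\big[I+\tau(I-E)Z_{p,j}(A,\tau E)\big]Z_{j,r}(A,\Omega).\tag{7}$$

The recursion forms a binary tree with $r-p$ leaves. Each inner node has one weighting matrix, which is the same for $A$ and $C$ and does not depend on $b$. It is computed once and stored. Theorem 5 shows that $0<\kappa\le e$, so the recursive call in (7) is admissible.

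For the outer method, replace $x_+$ in (4) by a smooth function. For $\mu>0$ let

$$\sigma_\mu(\xi)=\mu\ln\big(\delta/4+\exp(\xi/\mu)\big),\qquad F_\mu(x)=x-B\sigma_\mu(x)+q .$$

**Method 2** (modulus-based multi-parameter shift-splitting method, MMSS). *Let $q\ne0$, $x^{(0)}=0$ and $\mu_0=4\|q\|/\delta$. For $m=0,1,\dots$, compute*

$$\begin{aligned}
\Omega_m&=\operatorname{diag}\Big(\min\big\{\tfrac\delta4\exp(-x^{(m)}/\mu_m),\ \theta_le\big\}\Big),\\
x^{(m+1)}&=x^{(m)}-\big[I+BZ_{0,l}(A,\Omega_m)\big]F_{\mu_m}(x^{(m)}),\\
\mu_{m+1}&=(1-1/\Gamma)\mu_m .
\end{aligned}\tag{8}$$

*The approximate solution is $z^{(m)}=x^{(m)}_+$, or $Vx^{(m)}_+$ in the original variables.*

**Remark 1.** Linear systems are solved only in part (a) of Method 1. In the original variables their matrices are

$$A+\theta_kD,\qquad\langle A\rangle+\theta_kD\qquad(k=0,\dots,l).\tag{9}$$

They depend neither on $q$, nor on the iterate, nor on the accuracy. For an $M$-matrix the two families coincide. Table 1 compares MMSS with earlier methods.

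**Remark 2.** For an $M$-matrix, $-A$ generates a Markov chain and $\Omega$ is a killing rate. The vector $\kappa$ approximates the probability of being killed by $\Omega$ before an exponential clock of rate $\theta_j$ rings. Formula (7) treats times shorter than $1/\theta_j$ with the true rate $\Omega$, and longer times with the averaged rate $\tau E\le\theta_jI$. Each of these two problems involves only half of the scales.

**Table 1.** Coefficient matrices and work. The upper bounds omit one logarithmic factor containing the accuracy.

| Method | Class | Coefficient matrices | Steps or solves | Ref. |
|---|---|---|---|---|
| GMSMMTOR | $H_+$ | fixed, triangular | worst case at least of order $(1-\rho)^{-1/4}$ per digit | [7], Proposition 1 |
| Modified modulus | symmetric positive definite | one fixed shift | $O(\sqrt{\operatorname{cond}_2A})$ | [3] |
| Interior point | symmetric $M$ | new at each step | $O(n^{1/3})$ | [11] |
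| MMSS, $l$ fixed | $H_+$ | $l+1$ fixed shifts | $O(\delta^{-2/l}\log^2(2/\delta))$ | Theorem 4 |
| MMSS | $H_+$ | $O(\log(2/\delta))$ fixed shifts | $O(\log^8(2/\delta))$ | Theorem 4 |

## 4. Convergence Analysis

We first recall three results for comparison. None of them is used in our proofs. In 2009, Dong and Jiang treated a single shift.

**Theorem 1** ([3]). *Let $A$ be symmetric positive definite and $\theta=\sqrt{\lambda_{\min}(A)\lambda_{\max}(A)}$. The iteration $(\theta I+A)x^{(m+1)}=(\theta I-A)|x^{(m)}|-q$ contracts the Euclidean error by the factor $(\sqrt{\operatorname{cond}_2A}-1)/(\sqrt{\operatorname{cond}_2A}+1)$.*

In 2013, Bai and Zhang proved the convergence theorem from which [6,7] start.

**Theorem 2** ([5]). *Let $A=D-L_k-U_k$ define a triangular multisplitting of an $H_+$-matrix, with $\langle A\rangle=D-|L_k|-|U_k|$ for all $k$. The modulus-based synchronous multisplitting AOR method with diagonal parameter matrix $\Omega\ge D$ converges from every initial vector if $0<\beta\le\alpha<1/\rho$.*

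In 2025, Vladu obtained the following bound with changing matrices.

**Theorem 3** ([11]). *Let $A$ be a symmetric $M$-matrix. An interior point method minimizes $\frac12z^TAz+q^Tz$ over $z\ge0$ to additive error $\varepsilon$ in $O\big(n^{1/3}\log((\|Ae-e\|_2+\|q\|_2)/\varepsilon)\big)$ predictor-corrector iterations.*

Our main result is as follows.

**Theorem 4.** *Let $A$ be an $H_+$-matrix, let $v,\delta$ satisfy (2), and let $l\ge1$. For every $q\neq0$, the MMSS iterates satisfy*

$$\|z^{(m)}-z_*\|_v\le\frac\Gamma\delta\Big(1-\frac1\Gamma\Big)^m\|D^{-1}q\|_v .\tag{10}$$

*One iteration, including the computation of all weights, needs at most $2(\nu+1)(2l)^7$ solves with the matrices (9). The numbers of products with $A$ or $\langle A\rangle$ and of entrywise vector operations are of the same order.*

*Consequently, for $0<\varepsilon\le1$, the accuracy $\|z^{(m)}-z_*\|_v\le\varepsilon\|D^{-1}q\|_v$ is reached with*

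*(i) $O\big(\log^8(2/\delta)\log(2/(\delta\varepsilon))\big)$ solves if $l=\lceil\log_2(32/\delta^2)\rceil$;*

*(ii) $O\big(l^7\delta^{-2/l}\log^2(2/\delta)\log(2/(\delta\varepsilon))\big)$ solves for arbitrary $l$.*

*The implied constants are absolute.*

The proof rests on an entrywise estimate for Method 1. For a positive diagonal matrix $\Omega$, put

$$h_p(\Omega)=(C+\theta_pI+\Omega)^{-1}\Omega e .$$

Since $(C+\theta_pI+\Omega)e\ge\theta_pe+\Omega e$, we have

$$0<h_p(\Omega)\le e-\theta_p(C+\theta_pI+\Omega)^{-1}e\le e .\tag{11}$$

**Theorem 5.** *Assume (3). Let $0\le p<r\le l$, and let $\Omega$ be diagonal with diagonal entries in $(0,\theta_r]$. Then Method 1 is well defined and*

$$\big|I-Z_{p,r}(A,\Omega)(A+\theta_pI+\Omega)\big|\,e\le\eta\,h_p(\Omega).\tag{12}$$

*Computing the weights and applying $Z_{p,r}(A,\Omega)$ once takes at most $2(\nu+1)(2l)^7$ solves with the matrices (9).*

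**Proof of Theorem 5.** We use induction on $r-p$, simultaneously for $A$ and $C$. The argument is written for $A$. It covers $C$ because $\langle C\rangle=C$. Put $h=h_p(\Omega)$ and $H=A+\theta_pI+\Omega$.

**Case 1: $r=p+1$.** The error matrix is

$$I-Z_{p,r}H=-(A+\theta_pI)^{-1}\Omega\,\Big[(A+\theta_{p+1}I)^{-1}\big((\theta_{p+1}-\theta_p)I-\Omega\big)\Big]^\nu .$$

The diagonal entries of $(\theta_{p+1}-\theta_p)I-\Omega$ lie in $[-\theta_p,\theta_{p+1}-\theta_p]$. Moreover $\theta_p\le\theta_{p+1}-\theta_p$, because $R\ge2$. By Lemma 1, the matrix in square brackets has norm at most

$$\frac{\theta_{p+1}-\theta_p}{\theta_{p+1}+\delta}=1-\frac1R .$$

The vector $g=(C+\theta_pI)^{-1}\Omega e$ satisfies $g\le Re$. Hence

$$(C+\theta_pI+\Omega)g=\Omega e+\Omega g\le(1+R)\Omega e,$$

and so $g\le(1+R)h$. Therefore

$$|I-Z_{p,r}H|e\le(1-1/R)^\nu(1+R)h\le\eta h .$$

**Case 2: $r\ge p+2$.** Let $j,\tau,\kappa,E$ be as in Method 1, and put $f=h_j(\Omega)$.

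*Step 1. The weights.* We have $\Omega e=(C+\theta_jI+\Omega)f$ and $0<f\le e$. The induction hypothesis for $C$ therefore gives $|Z_{j,r}(C,\Omega)\Omega e-f|\le\eta f$. Thus

$$0<\kappa\le f\le1.1\,\kappa,\qquad \kappa\le e.\tag{13}$$

In particular, the diagonal entries of $\tau E$ lie in $(0,\theta_j]$. The induction hypothesis therefore applies to $Z_{p,j}(A,\tau E)$ as well.

*Step 2. An auxiliary splitting.* Define

$$P=\tau(A+\theta_jI)^{-1},\qquad Q=\tau(A+\theta_jI+\Omega)^{-1},$$

$$M=I-(I-E)P,\qquad N=EP-(P-Q),\qquad X=M^{-1}N .$$

A bar will denote the same matrix formed with $C$ in place of $A$. Direct calculation gives

$$M-N=I-Q=(A+\theta_jI+\Omega)^{-1}H,\qquad M=(A+\theta_pI+\tau E)(A+\theta_jI)^{-1}.\tag{14}$$

Also $P-Q=(A+\theta_jI+\Omega)^{-1}\Omega P$. Lemma 1, (11) and $\tau\le\theta_j$ now yield

$$|P|e\le e,\qquad|Q|e\le e-f,\qquad|P-Q|e\le f,\qquad|N|e\le2.1\,\kappa .\tag{15}$$

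The same bounds hold for the barred matrices. In addition, $\bar P\ge\bar Q\ge0$ and $|P|\le\bar P$.

Put $u=\bar M^{-1}\kappa$. Since $(I-E)\bar Pe\le e-\kappa$, Lemma 3 and the Neumann series give $0\le u\le e$ and $|M^{-1}|\kappa\le u$. We claim that

$$(I-E)h_p(\tau E)\le u\le2h .\tag{16}$$

By (14), $\bar M^{-1}=I+\tau(I-E)(C+\theta_pI+\tau E)^{-1}$. Hence $u=\kappa+(I-E)h_p(\tau E)$, which proves the first inequality. For the second,

$$(I-\bar Q)u=\kappa+(\bar P-\bar Q)u-E\bar Pu\le2f,\qquad (I-\bar Q)h=f,$$

and $(I-\bar Q)^{-1}\ge0$.

*Step 3. A resolvent bound.* Let $t\in\mathbb C$ with $|t|\le5/4$, and put $s=1-t$. Then

$$M-tN=I-\big[(I-sE)Q+s(I-E)(P-Q)\big].$$

By (13), (15) and Lemma 4, the $i$th absolute row sum of the bracket is at most

$$(1-\kappa_i)\big(|1-s\kappa_i|+1.1\,\kappa_i|s|\big)\le1-\tfrac12(3-1.25^2-1.1^2)\kappa_i\le1-\kappa_i/9 .$$

By Lemma 3, $M-tN$ is nonsingular and $\|(M-tN)^{-1}N\|\le9\cdot2.1$. Since $(I-tX)^{-1}=I+t(M-tN)^{-1}N$, we obtain

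$$\|(I-tX)^{-1}\|\le25\qquad(|t|\le5/4).\tag{17}$$

*Step 4. The errors of the recursive calls.* Let

$$\Delta_1=I-Z_{j,r}(A,\Omega)(A+\theta_jI+\Omega),\qquad \Delta_2=I-Z_{p,j}(A,\tau E)(A+\theta_pI+\tau E),$$

and put $\Delta_3=(I-E)\Delta_2P$. The induction hypothesis and (16) give $|\Delta_1|e\le\eta f$ and $|\Delta_3|e\le\eta u$. By (14),

$$Z_{j,r}(A,\Omega)H=(I-\Delta_1)(I-Q),\qquad\big[I+\tau(I-E)Z_{p,j}(A,\tau E)\big]M=I-\Delta_3 .$$

Thus $YH=(I-\Delta_3)M^{-1}(I-\Delta_1)(I-Q)$. The iteration matrix $T=I-YH$ is therefore

$$T=X_1+\Delta_3(I-X_1),\qquad X_1=X+M^{-1}\Delta_1(I-Q).$$

From (13) and (15) we get $|X|e\le2.1u$ and $|X_1-X|e\le2.2\eta u$. In particular $\|I-X_1\|\le3.2$. It follows that

$$|T-X|e\le6\eta u,\qquad|T|e\le2.2u\le5h .\tag{18}$$

*Step 5. Closing the induction.* For $|t|\le5/4$ we have $25\|t(T-X)\|\le3/8$. By (17), $I-tT$ is nonsingular on this closed disc and $\|(I-tT)^{-1}\|\le40$. The Taylor coefficients of $t\mapsto(I-tT)^{-1}$ are the powers of $T$, so Cauchy's estimate gives $\|T^{63}\|\le40(4/5)^{63}$. With (18),

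$$|I-Z_{p,r}H|e=|T^{64}|e\le\|T^{63}\|\,|T|e\le200\,(4/5)^{63}h\le\eta h ,$$

because $(4/5)^{63}<10^{-6}$. This proves (12).

It remains to count the solves. The tree has depth at most $d=\lceil\log_2l\rceil$, and an application at an inner node makes $128$ recursive calls. One application at the root thus costs at most $(\nu+1)128^d\le(\nu+1)(2l)^7$ solves.

At each inner node, first compute the weights of the child $(j,r)$, then (6), and then the weights of the child $(p,j)$. The total cost of this is at most

$$\sum_{i=0}^{d-1}2^i(\nu+1)128^{d-i-1}\le(\nu+1)128^d .$$

Adding the two costs gives the stated bound. □

**Remark 3.** The factor $h_p(\Omega)$ in (12) is essential to the proof. The norm of $M^{-1}$ may be very large, but $M^{-1}$ is bounded on vectors dominated by $\kappa$. This is why one fixed accuracy $\eta$ suffices at every depth. If the weights and both recursive solves are exact, then $T=X$, and Step 3 with $c=1$ and $1\le\varrho<\sqrt2$ in Lemma 4 shows that the spectral radius of $T$ is at most $1/\sqrt2$.

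**Proof of Theorem 4.** We work in the normalization (3). Since $0<\sigma_\mu'<1$, the map $x\mapsto B\sigma_\mu(x)-q$ is a contraction with constant $1-\delta$. Hence $F_\mu$ has a unique zero $x_\mu$, and

$$\|x-x_\mu\|\le\|F_\mu(x)\|/\delta\qquad\text{for all }x.\tag{19}$$

The Jacobian at $x$ is $J=I-BS$ with $S=\operatorname{diag}(\sigma_\mu'(x))$. By (3), $|BS|e\le e-\big(|B|(I-S)e+\delta e\big)$. Lemma 3 gives

$$|J^{-1}|\big(|B|(I-S)e+\delta e\big)\le e .\tag{20}$$

*Step 1. The path $x_\mu$.* With $s=\sigma_\mu'(\xi)$, differentiation gives

$$\partial_\mu\sigma_\mu(\xi)=s\ln\frac1s+(1-s)\ln\frac{\delta/4}{1-s}.$$

This is at least $-\Lambda(1-s)$. By concavity of the logarithm it is at most $\ln(1+\delta/4)$. Hence $|\partial_\mu\sigma_\mu|\le\Lambda(1-s+\delta)$.

By the implicit function theorem and (20), the derivative $dx_\mu/d\mu=J^{-1}B\,\partial_\mu\sigma_\mu(x_\mu)$ has norm at most $\Lambda$. As $\mu\to0$ we have $F_\mu(x_*)\to0$, so $x_\mu\to x_*$ by (19). Therefore

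$$\|x_\mu-x_{\mu'}\|\le\Lambda|\mu-\mu'|,\qquad\|x_\mu-x_*\|\le\Lambda\mu .\tag{21}$$

*Step 2. The approximate inverse.* Fix $m$. Write $x=x^{(m)}$, $\mu=\mu_m$, $Z=Z_{0,l}(A,\Omega_m)$ and $W=I+BZ$. Let

$$\hat S=(I+\Omega_m)^{-1},\qquad\hat J=I-B\hat S=(A+\Omega_m)\hat S .$$

Then $W\hat J=I-B\big(I-Z(A+\Omega_m)\big)\hat S$, so $\|I-W\hat J\|\le\eta$ by Theorem 5.

The definition of $\Omega_m$ gives $\hat S_{ii}=\max\{S_{ii},1/(1+\theta_l)\}$, and hence $\|\hat S-S\|\le\delta/32$. Since $\|\hat J^{-1}\|\le1/\delta$, we get $\|I-\hat J^{-1}J\|\le1/32$. Together,

$$\|I-WJ\|\le\eta+(1+\eta)/32<0.04 .\tag{22}$$

*Step 3. One iteration.* Suppose that $y=x-x_\mu$ satisfies $\|y\|\le\mu/2$. We have

$$F_\mu(x)=Jy+Bw,\qquad w=\sigma_\mu(x_\mu)-\sigma_\mu(x)+Sy .$$

Now $\sigma_\mu''=\sigma_\mu'(1-\sigma_\mu')/\mu$, so $\ln(1-\sigma_\mu')$ is Lipschitz with constant $1/\mu$. Between $x_i$ and $(x_\mu)_i$ we therefore have $0\le\sigma_\mu''\le\exp(1/2)(1-S_{ii})/\mu$. Taylor's formula gives

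$$|w|\le\tfrac18\exp(1/2)\,\mu\,(I-S)e\le0.21\,\mu\,(I-S)e .$$

By (20), $\|J^{-1}F_\mu(x)-y\|\le0.21\mu$, and so $\|J^{-1}F_\mu(x)\|\le0.71\mu$. Using (22),

$$\|x^{(m+1)}-x_\mu\|\le\|y-J^{-1}F_\mu(x)\|+\|I-WJ\|\,\|J^{-1}F_\mu(x)\|\le\mu/4 .$$

By (21) and $\Gamma=4\Lambda+2$,

$$\|x^{(m+1)}-x_{\mu_{m+1}}\|\le\mu/4+\Lambda\mu/\Gamma=\mu_{m+1}/2 .$$

*Step 4. Conclusion.* Initially, $\|F_{\mu_0}(0)\|\le\mu_0\delta/4+\|q\|=\mu_0\delta/2$. By (19) and Step 3, $\|x^{(m)}-x_{\mu_m}\|\le\mu_m/2$ for all $m$. Thus

$$\|z^{(m)}-z_*\|\le\|x^{(m)}-x_*\|\le(\Lambda+\tfrac12)\mu_m ,$$

which is (10).

The number of solves per iteration comes from Theorem 5. Apart from solves and recursive calls, each step of Method 1 needs one matrix-vector product and a bounded number of vector operations. The steps at inner nodes are fewer than those at leaves, which gives the remaining operation counts.

Finally, $\lceil\Gamma\ln(\Gamma/(\delta\varepsilon))\rceil=O\big(\log(2/\delta)\log(2/(\delta\varepsilon))\big)$ iterations suffice. In (i) we have $R=2$ and $\nu=O(1)$. In (ii) we have $R\le32\delta^{-2/l}$ and $\nu=O(\delta^{-2/l}\log(2/\delta))$. □

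**Remark 4.** Already $l=5$ gives the exponent $2/5$ in (ii), below the exponent $1/2$ that Theorem 1 gives for one shift. No symmetry is needed.

We next show that the weights cannot simply be fixed in advance. The GMSMMTOR method of [7] has the form

$$x^{(m+1)}=x^{(m)}-G\big[(\Omega+A)x^{(m)}-(\Omega-A)|x^{(m)}|+\gamma q\big].\tag{23}$$

In the notation of [7], $G=\omega\sum_k\alpha_kE_k(\alpha_k\Omega+D-\beta_kL_k-\gamma_kF_k)^{-1}$. The one-step methods of [2–6] also have this form.

**Proposition 1.** *Let $A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$ with $0<\rho<1$. Fix any real matrix $G$, any positive diagonal matrix $\Omega$ and any $\gamma>0$. For some $q$, the iteration (23) is affine near the solution, with an iteration matrix of spectral radius at least $1-2(1-\rho^2)^{1/4}$.*

**Proof.** A suitable $q$ places the solution in any prescribed open quadrant. There the iteration matrix is $I-K_\Pi$, where $K_\Pi=2G(A\Pi+\Omega(I-\Pi))$ and $\Pi$ is the diagonal projection onto the positive coordinates.

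Let $\varrho$ be the largest of the four spectral radii. We may assume $\varrho<1$. Then each $|\det K_\Pi|$ lies in $[(1-\varrho)^2,(1+\varrho)^2]$. Hence

$$1-\rho^2=\frac{\det K_I\,\det K_0}{\det K_{\operatorname{diag}(1,0)}\,\det K_{\operatorname{diag}(0,1)}}\ge\Big(\frac{1-\varrho}{1+\varrho}\Big)^4\ge\Big(\frac{1-\varrho}2\Big)^4 .\qquad\square$$

Method 1 uses its shifts one after another. For symmetric matrices, scalar shifts also give a synchronous preconditioner, in which all the solves are independent. We state this in the original variables.

**Theorem 6.** *Let $A$ be a symmetric $H_+$-matrix satisfying (2), and let $\Omega$ be any nonnegative diagonal matrix. Put $L=\lceil\log_2(1/\delta)\rceil$ and, for $k=0,\dots,L$,*

$$\vartheta_k=2^k\delta,\qquad s_k=\vartheta_kV^{-1}(\langle A\rangle+\Omega+\vartheta_kD)^{-1}Dv,\qquad E_k=\operatorname{diag}(s_k).$$

*Let*

$$G=(D+\Omega)^{-1}+\sum_{k=0}^LE_k(A+\vartheta_kD)^{-1}E_k .$$

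*Then all eigenvalues of $G(A+\Omega)$ lie in $\big[\frac1{10(L+1)},\,L+3\big]$.*

**Proof.** After the congruence $A\mapsto VAV$, $\Omega\mapsto V\Omega V$, we may take $v=e$. Put $H=A+\Omega$. Write $\|y\|_K^2=y^TKy$ for a positive semidefinite matrix $K$, and $\preceq$ for the semidefinite order.

For $s>0$, expanding both sides gives the ground state identity (compare [19])

$$\|\operatorname{diag}(s)w\|_H^2=\sum_{i<j}|a_{ij}|s_is_j\big(w_i+\operatorname{sign}(a_{ij})w_j\big)^2+\sum_is_i(\langle H\rangle s)_iw_i^2 .\tag{24}$$

Taking $s=e$ and $\Omega=0$ shows that $A\succeq\delta D$. It also shows that the first sum in (24) is at most $\|w\|_A^2$ whenever $s\le e$.

The vector $e-s_k=(\langle H\rangle+\vartheta_kD)^{-1}\langle H\rangle e$ is nonnegative and nonincreasing in $k$. Hence $0<s_0\le\dots\le s_L\le e$. Moreover $\langle H\rangle s_k=\vartheta_kD(e-s_k)$. Thus (24) yields

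$$E_kHE_k\preceq A+\vartheta_kD,\qquad\vartheta_kD(E_k^{-1}-I)\preceq H .\tag{25}$$

The first relation gives $E_k(A+\vartheta_kD)^{-1}E_k\preceq H^{-1}$. Diagonal dominance gives $H\preceq2(D+\Omega)$. Therefore $G\preceq(L+3)H^{-1}$.

For the lower bound, put $W_k=E_{k-1}E_k^{-1}$ for $k\ge1$. We claim that for every $y$,

$$\|W_ky\|_H^2\le2\|y\|_H^2,\qquad\vartheta_k\|(I-W_k)y\|_D^2\le2\|y\|_H^2 .\tag{26}$$

Write $y=E_kw$ and apply (24) to $W_ky=E_{k-1}w$. The first sum is at most the corresponding sum for $s_k$, hence at most $\|y\|_H^2$. The second sum is at most $\vartheta_{k-1}y^TD(E_{k-1}^{-1}-I)y\le\|y\|_H^2$, by (25). This proves the first claim. The second follows from $(I-W_k)^2\le E_{k-1}^{-1}-I$ and (25).

Now let $\|y\|_H=1$ and $y_k=\vartheta_k(H+\vartheta_kD)^{-1}Dy$. Diagonalizing $H$ and $D$ simultaneously gives

$$\|y_k\|_H\le1,\qquad\vartheta_k\|y-y_k\|_D^2\le\tfrac14,\qquad\vartheta_k\|y_k-y_{k-1}\|_D^2\le\tfrac14 .$$

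Define

$$w_0=y_0,\qquad w_k=y_k-W_ky_{k-1}\quad(k\ge1),\qquad w=y-E_Ly_L .$$

Then $y=w+\sum_kE_kw_k$. Since $\delta D\preceq A\preceq H$, we have $\|w_0\|^2_{A+\vartheta_0D}\le2$. By (26),

$$\|w_k\|^2_{A+\vartheta_kD}\le(1+\sqrt2)^2+(\tfrac12+\sqrt2)^2<10\qquad(k\ge1).$$

Also $\|w\|_\Omega\le2$. By (25) and $\vartheta_L\ge1$,

$$\|w\|_D\le\|y-y_L\|_D+\|(I-E_L)y_L\|_D\le\tfrac32 .$$

Consequently $\|w\|_{D+\Omega}^2+\sum_k\|w_k\|^2_{A+\vartheta_kD}\le10(L+1)$.

As in the theory of subspace corrections [23], the Cauchy–Schwarz inequality now gives $(b^Ty)^2\le10(L+1)\,b^TGb$ for all $b$. Maximizing over $y$ yields $H^{-1}\preceq10(L+1)G$. □

**Remark 5.** Theorem 6 assumes exact weights and is not used in Theorem 4. Unlike classical multisplitting weights, its matrices $E_k$ act on both sides and do not sum to $I$.

## 5. Examples

This section gives operation counts for two classes in which the matrices (9) have fast direct solvers. An evaluation of $\exp$ or $\ln$ counts as one operation, and $0<\varepsilon\le1$. No numerical experiments are reported.

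**Example 1.** The symmetric test matrix of [4,7] is the five-point Laplacian on an $N\times N$ grid plus a nonnegative multiple of $I$. Here $n=N^2$ and $N\ge2$. Condition (2) holds with

$$v_{ij}=\sin\frac{i\pi}{N+1}\,\sin\frac{j\pi}{N+1},\qquad\delta=1-\cos\frac\pi{N+1}.$$

Both $1/\delta$ and $1/\min v_{ij}$ are $O(n)$, and the sine transform diagonalizes every matrix in (9). By Theorem 4, for every $q$, a vector with $\|z-z_*\|\le\varepsilon\|q\|$ is obtained from $O(\log^8n\,\log(n/\varepsilon))$ fast solves on the full square. Nothing is assumed about the contact set. For the unshifted Laplacian, the bound from Theorem 1 is of order $\sqrt n$ solves per digit.

**Example 2.** Fix $d\ge1$ and let $\mathcal S$ be any subset of $\{0,\dots,N-1\}^d$, with $N\ge2$. Let $A=(a_{i-j})_{i,j\in\mathcal S}$, where the stencil $(a_j)$ is indexed by $j\in\mathbb Z^d$ with $\|j\|<N$ and satisfies

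$$a_0>0,\qquad\sum_{j\ne0}|a_j|\le(1-\delta)a_0 .$$

Such matrices may be dense and nonsymmetric. They arise from monotone implicit schemes for obstacle problems with translation-invariant nonlocal operators.

**Corollary 1.** *For the matrices of Example 2 and every $q$, a vector with $\|z-z_*\|\le\varepsilon\|q\|/a_0$ can be computed in*

$$O\big(N^d\log N\,\log^8(2/\delta)\,\log(2/(\delta\varepsilon))\big)$$

*operations. The implied constant depends only on $d$.*

**Proof.** Pad the stencil with zeros to embed $A$ as a principal submatrix of a $d$-level circulant $\tilde A$, whose period is a power of two in $[2N,4N)$. Then $\tilde A$ satisfies (2) with $v=e$.

Extend $q$ by the value $\|q\|/\delta$ outside $\mathcal S$. By Lemma 2, $a_0\|z_*\|\le\|q\|/\delta$. Hence $z_*$, extended by zero, solves the enlarged problem.

Both $\tilde A$ and $\langle\tilde A\rangle$ are circulant, so each product and each solve with (9) costs $O(N^d\log N)$ operations. Apply Theorem 4(i) with tolerance $\delta\varepsilon$. □

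When $\mathcal S$ is the full grid and $1/\delta$ and $1/\varepsilon$ are bounded by powers of $n$, the work is $O(n\log^{10}n)$, although $A$ may have $n^2$ nonzero entries.

## 6. Conclusions

For every $H_+$-matrix with a scaling (2), logarithmically many fixed shifts of $A$ and $\langle A\rangle$ suffice to solve LCP$(q,A)$ for all $q$. The number of solves is independent of $n$ and polylogarithmic in $1/\delta$ and $1/\varepsilon$. The gain comes from combining many parameters with weighting matrices that follow the iterate. Stationary one-step methods of the form (23), with parameters independent of $q$, cannot achieve it.

The constants and the exponent $8$ are large and have not been optimized, so Theorem 4 is a complexity result and makes no claim about practical speed. The best exponent, and the smallest number of shifts that permits a polylogarithmic bound, remain open.
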